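# Which Breakpoints and Capacities Make Lot Sizing Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lot sizing with piecewise concave production costs is polynomially solvable for a fixed number of common breakpoints and NP-hard in general. We determine the boundary between these cases when costs may vary over time. Take any class of finite sets of integers, and let the breakpoints of each instance come from one set in the class. We prove that the piecewise linear problem has extended formulations of polynomial size if and only if each set consists of integer combinations, with polynomially bounded coefficients, of a bounded number of base quantities. This condition also suffices for polynomial time. It is necessary under a nonuniform, almost-everywhere form of the exponential time hypothesis. Under the same form of the strong hypothesis, the standard dynamic program is essentially optimal on every other class.

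For capacitated lot sizing with setup costs and linear production and holding costs, we prove a second classification of the same kind. Its boundary is different, and its positive side rests on a new dynamic program. For example, capacities from a geometric progression with a fixed rational ratio greater than one give a polynomial problem if the ratio is an integer and an NP-hard problem otherwise. Breakpoints from such a progression give an NP-hard problem for every ratio.

**Keywords:** lot sizing; piecewise concave production cost; capacities; dynamic programming; extended formulations; sumsets.

## 1 Introduction

A lot-sizing model asks when and how much to produce so that known demands over $n$ periods are met at least cost. Capacities, discounts, minimum orders and overtime all enter the model as *breakpoints*, the quantities between which the production cost is concave. This paper asks which sets of breakpoints make the problem easy. We consider the problem with piecewise concave production costs and concave holding costs (LS-PC). We also consider the classical capacitated problem with setup costs and linear production and holding costs (CLS).

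Florian and Klein (1971) solve the problem with one constant capacity in polynomial time. Florian et al. (1980) and Bitran and Yanasse (1982) show that varying capacities make it NP-hard, and Chan et al. (2002) prove hardness for discount schedules with many breakpoints. Koca et al. (2014) show that LS-PC with $m$ common breakpoints can be solved in $O(n^{2m+3})$ time for fixed $m$. The exponent is reduced to $m+2$, up to slowly growing factors, by Ou (2017) for linear pieces and by Papadopoulos (2026) for concave pieces.

The number of breakpoints does not settle the matter. Mehiri et al. (2026) show that a growing number of production bounds can be handled if their sums have a representation of bounded dimension. They offer this as a sufficient condition, and note that their state space becomes exponential for powers of two. Yet divisible sizes are known to make the knapsack problem easy (Hartmann and Olmstead, 1993).

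On the negative side, Heeger and Hermelin (2024) study a scheduling problem that is equivalent to CLS with setup costs only. They prove W[1]-hardness in the number $m$ of distinct sizes, and exclude $n^{o(m/\log m)}$ time under the exponential time hypothesis. Abboud et al. (2022) prove a tight conditional bound for subset sum. Pokutta and Van Vyve (2013) construct knapsack polytopes with no small extended formulation. These reductions all choose their own numbers, so they do not tell us whether a given price schedule or a given list of machine sizes is hard.

We answer this question for every class of breakpoint sets and every class of capacity sets. For a set of integers $B=\{0=b^0<b^1<\dots<b^m\}$, let $nB$ be the set of sums of $n$ elements of $B$, with repetition. Put $B_i=\{0,b^i,\dots,b^m\}$. We define the *growth* and the *local growth* of $B$ as

$$\gamma_n(B)=|nB|,\qquad \lambda_n(B)=\max_{1\le i\le m}\ \max_{x\in\mathbb R}\ \bigl|\,nB_i\cap[x,x+b^i)\,\bigr|.$$

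Our results are the following.

1. On any class of sets, the piecewise linear case of LS-PC has compact extended formulations exactly when $\gamma_n$ is polynomially bounded. Equivalently, the breakpoints are small integer combinations of boundedly many base quantities (Theorem 5.1).
2. On any class of sets, CLS has compact extended formulations exactly when $\lambda_n$ is polynomially bounded (Theorem 5.2). We solve CLS in time polynomial in the input size and $\lambda_n$, even when $\gamma_n$ is exponential (Theorem 3.2).
3. For every single set $B$, the worst-case extension complexity of the piecewise linear problem is at least $\gamma_n^{1-\varepsilon}/n^3$ and at most $O(mn^2\gamma_n\log(n\gamma_n))$. The lower bound requires $n$ to be large and $\log\gamma_n$ to be at most a small power of $n$ (Theorem 5.4).

These statements use no complexity assumption. The conditions in 1 and 2 also characterize polynomial solvability, under a nonuniform, almost-everywhere exponential time hypothesis stated in Section 2. Under its strong version, no class outside the condition in 1 admits an algorithm for LS-PC that runs in time $\gamma_n^{1-\varepsilon}$ times a polynomial.

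A class restricts only the available values. Their assignment to periods, the demands and the costs are arbitrary. Marx (2010) proves lower bounds for every class of graphs in constraint satisfaction, and our question is modeled on his. We know of no earlier result of this type for lot sizing.

Section 2 gives the models and the basic tools. Section 3 develops the algorithms. Section 4 constructs hard instances from an arbitrary set of numbers. Section 5 derives the classifications and treats special cases, and Section 6 closes with open questions.

## 2 Problem definition and properties of optimal solutions

The demands $d_t$ are nonnegative integers. Let $x_t$ be the production and $s_t$ the closing stock of period $t$. Write $D_t=d_1+\dots+d_t$ and $X_t=x_1+\dots+x_t$. The initial stock is zero, and LS-PC is

$$\min\Bigl\{\sum_{t=1}^n\bigl(p_t(x_t)+h_t(s_t)\bigr):\ s_t=X_t-D_t\ge0,\ x_t\ge 0\text{ for all }t\Bigr\}.$$

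Costs are nonnegative, and their values at integers can be computed in polynomial time. Each $h_t$ is concave. Each $p_t$ is concave on every piece $[b^{j-1},b^j]$ and on $[b^m,\infty)$. A piece may also be forbidden by an infinite cost in its interior. A period need not use all of $B$, so breakpoints may change over time.

For linear pieces and capacity $b^m$ we use the multiple choice formulation, as Koca et al. (2014) do. Let $MC(B,d)$ be the convex hull of the solutions of

$$s_t=X_t-D_t\ge0,\quad x_t=\sum_{j=1}^m x_t^j,\quad b^{j-1}y_t^j\le x_t^j\le b^jy_t^j,\quad \sum_{j=1}^m y_t^j\le1,\quad y\text{ binary}.$$

In CLS, period $t$ has a capacity $C_t\in B\setminus\{0\}$. We minimize $\sum_t(f_ty_t+c_tx_t+h_ts_t)$ subject to

$$s_t=X_t-D_t\ge 0,\qquad 0\le x_t\le C_ty_t,\qquad y\text{ binary}.$$

The convex hull of these solutions is $CL(C,d)$. The feasible setup vectors form the *discrete lot-sizing set*

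$$Y(C,d)=\Bigl\{y\in\{0,1\}^n:\ \sum_{u\le t}C_uy_u\ge D_t\text{ for all }t\Bigr\}.$$

We consider only feasible instances. We write $\langle B\rangle\ge m+1$ for the binary encoding length of $B$, and $\log$ for the logarithm to base two.

The following is a form of the fractional period property of Swoveland (1975) and Koca et al. (2014).

**Lemma 2.1** *Restrict each $x_t$ to a closed interval whose finite ends are in $B$, and call $t$ fractional if $x_t$ is interior to it. At a vertex of the resulting polyhedron, every fractional period $u$ has a period $l\ge u$ with $s_l=0$ and no fractional period in $(u,l]$. In particular, every $X_t$ belongs to*

$$V=\bigcup_{j=0}^n\bigl((D_j+nB)\cup(D_j-nB)\bigr).$$

**Proof.** If there is no such $l$, we can perturb $x_u$ in both directions and compensate at the next fractional period, if there is one. This is impossible at a vertex.

Given $t$, let $j\le t$ be the last time with zero stock. If $(j,t]$ has no fractional period, then $X_t\in D_j+nB$. Otherwise the first claim gives $l>t$ with $X_t\in D_l-nB$. $\square$

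A nonnegative concave function on a pointed polyhedron attains its minimum at a vertex. The lemma therefore applies to some optimal solution of LS-PC. By fixing $y$, it also applies to every vertex of $MC(B,d)$ and $CL(C,d)$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. Taking a face or an affine image does not increase it. We obtain formulations from recursions in the manner of Martin et al. (1990).

**Lemma 2.2** *Consider a list of $Z$ quantities. Each is a linear function of a cost vector $c$, the sum of two earlier quantities, or the minimum of two earlier quantities. If the last one equals $\min\{c^\top v:v\in P\}$ for every $c$, where $P$ is a polytope, then $\operatorname{xc}(P)\le 2Z$.*

**Proof.** Introduce a variable $z_g$ for each quantity $g$. According to its type, impose $z_g\le c^\top v_g$, or $z_g\le z_{g'}+z_{g''}$, or both $z_g\le z_{g'}$ and $z_g\le z_{g''}$. The maximum of the last variable is the last quantity.

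The dual program has at most $2Z$ nonnegative variables, and its equations do not involve $c$. Its objective is $c^\top\sum_g\pi_gv_g$, with the sum over quantities of the first type. The image of its feasible set under $\pi\mapsto\sum_g\pi_gv_g$ has the same minimum as $P$ in every direction, so it equals $P$. $\square$

Our general lower bounds on running time use the following versions of the hypotheses of Impagliazzo and Paturi (2001). Here $N$ is the number of Boolean variables, and *advice* is a string that depends only on $N$.

- **ETH\*.** There is $\delta>0$ such that no algorithm with $2^{\delta N}$ bits of advice decides 3-SAT in time $2^{\delta N}$ for infinitely many $N$.
- **SETH\*.** For every $\varepsilon>0$ there is $r$ such that no algorithm with $2^{o(N)}$ bits of advice decides $r$-SAT in time $2^{(1-\varepsilon)N}$ for infinitely many $N$.

These are stronger than the usual hypotheses. We use them because an arbitrary class may be undecidable and may contain hard sets only at widely spaced sizes.

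## 3 Dynamic programming algorithms

### 3.1 Piecewise concave costs

The algorithm for LS-PC combines known ideas: the cumulative production states of Kırca (1990) and Mehiri et al. (2026), and matrix searching as in Papadopoulos (2026). We include it to fix the dependence on $\gamma=\gamma_n(B)$.

Let $\Phi_0(0)=0$. For $v\in V$ with $v\ge D_t$, let

$$\Phi_t(v)=h_t(v-D_t)+\min\{\Phi_{t-1}(v')+p_t(v-v'):\ v'\in V,\ v'\le v\}.$$

All other values are infinite. By Lemma 2.1, the optimum is $\min_v\Phi_n(v)$.

**Theorem 3.1** *LS-PC can be solved with $O(mn^2\gamma\log(n\gamma))$ operations and cost evaluations. The same bound holds for $\operatorname{xc}(MC(B,d))$.*

**Proof.** We have $|V|\le2(n+1)\gamma$, and $V$ can be built and sorted within the bound. Production at a breakpoint is handled directly.

Fix $t$ and an allowed piece. For each $v$, the values $v'$ with $v-v'$ in the piece are consecutive in $V$. Split them into $O(\log|V|)$ runs of a fixed dyadic partition of $V$. For each run, consider the matrix $\Phi_{t-1}(v')+p_t(v-v')$. Its rows are the values $v$ that use the run, and its columns are the values $v'$ in the run with finite $\Phi_{t-1}(v')$. By concavity, it is a Monge matrix after its columns are reversed. Its row minima can be found in time linear in the number of rows and columns (Aggarwal et al., 1987). The total is $O(|V|\log|V|)$ per period and piece.

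For a linear objective on $MC(B,d)$ with unit costs $c_t^j$, no matrix search is needed. We store the minimum of $\Phi_{t-1}(v')-c_t^jv'$ on each dyadic run, and also allow a period to select no piece. Which states are infinite does not depend on the costs. After deleting them, Lemma 2.2 applies. $\square$

### 3.2 Capacities: minimum cost for an interval with no fractional period

We now turn to CLS and put $\lambda=\lambda_n(B)$. Instead of moving through time, we remove the capacities in increasing order. At each stage we only need stock levels comparable to the smallest remaining capacity.

Deleting unused capacities does not increase $\lambda$, so we assume $m\le n$. A period has *level* $i$ if its capacity is $b^i$. Let $U_i$ be the total capacity of the periods of level $i$, and put $T_i=U_1+\dots+U_{i-1}$. Then $T_{i+1}\le nb^i$. Let $A_i\subseteq nB_i$ be the set of subset sums of the capacities of the periods of level at least $i$, with $A_{m+1}=\{0\}$.

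An interval $[x,x']$ of length at most $2nb^i$ contains $O(n\lambda)$ points of $A_i$. To list them, recursively list $A_{i+1}\cap[x-U_i,x']$ and add the available multiples of $b^i$. At each level $i'\le m$, the interval has length at most $3nb^{i'}$. Hence listing takes $O(mn^2\lambda\log(n\lambda))$ operations.

A *chain* is a sequence of distinct periods, renumbered $1,\dots,q$, with their capacities and with integer demands $\tilde d_t$ of either sign. Each period has one cost if it is selected and another if it is not. For a set $S$ of selected periods, put

$$w_S(j,t)=\sum_{u\in S\cap(j,t]}C_u-\sum_{u\in(j,t]}\tilde d_u .$$

Let $F_i(j,l,e)$ be the least total cost of the periods of level at least $i$ in $(j,l]$. The minimum is over all sets $S$ of such periods with

$$w_S(j,t)\ge0\quad(j<t<l),\qquad w_S(j,l)=e.$$

The values with $j=l$ or $i=m+1$ are $0$ or $\infty$ and are checked directly. Let $K_i(r,l,k)$ be the least total cost of the level $i$ periods in $(r,l]$ when exactly $k$ of them are selected. It is computed by adding one period at a time.

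For $j<l$ and $i\le m$, we claim that

$$F_i(j,l,e)=\min\bigl\{F_i(j,r,e')+K_i(r,l,k)+F_{i+1}(r,l,e-e'-kb^i)\bigr\},\tag{1}$$

where the minimum is over $j\le r<l$ and integers $e',k\ge0$ with $e'+kb^i\le U_i$.

The three terms on the right concern disjoint sets of periods, which together are those on the left. The union of three feasible selections has nonnegative stock up to $r$. After $r$, its stock is at least that of the third selection alone. It ends with stock $e$, so it is feasible on the left.

Conversely, let $S$ be feasible on the left, and let $S^+$ be its part of level above $i$. Choose $r\in[j,l)$ to minimize $w_{S^+}(j,r)$. Then $w_{S^+}(r,t)\ge0$ for $r<t<l$, and $w_{S^+}(j,r)\le0$. Thus $e'=w_S(j,r)$ lies between zero and the level $i$ capacity of $S\cap(j,r]$. Let $k$ count the level $i$ periods of $S\cap(r,l]$. Then $e'+kb^i\le U_i$, and $S$ splits into three feasible selections. This proves (1).

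We evaluate $F_i$ only for $-T_i\le e\le nb^i$, and these ranges are closed under (1). A finite value requires $e+\sum_{u\in(j,l]}\tilde d_u\in A_i$, which leaves $O(n\lambda)$ choices of $e$. There are $O(mn^3\lambda)$ states, each with $O(n^3\lambda)$ transitions.

### 3.3 Capacities: minimum cost for an interval with a fractional period

A fractional period couples the periods before it with those after it. We model this by two disjoint chains of lengths $q$ and $q'$ and a closed interval $I$. Primes refer to the second chain.

Let $G_i(j,j',\sigma)$ be the least total cost of the periods of level at least $i$ in $(j,q]$ and $(j',q']$. The minimum is over selections $S,S'$ of such periods with

$$w_S(j,t)\ge0\ \ (j<t\le q),\qquad w'_{S'}(j',t)\ge0\ \ (j'<t\le q'),$$

$$\sigma+w_S(j,q)-w'_{S'}(j',q')\in I.$$

We need $G_1(0,0,0)$. The values $G_{m+1}$ are checked directly. For $j\le r\le q$ and $0\le z\le U_i$, define

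$$\hat F_i(j,r,z)=\min\{F_i(j,r,e)+K_i(r,q,k):\ e,k\ge0,\ e+kb^i=z\}.$$

This is finite only if $z+\sum_{u\in(j,r]}\tilde d_u\in A_i$, and hence for $O(n\lambda)$ values of $z$. Apply the proof of (1) to each chain, now choosing $r$ as a minimizer over $[j,q]$. We obtain

$$G_i(j,j',\sigma)=\min_{r,z,r',z'}\bigl\{\hat F_i(j,r,z)+\hat F'_i(j',r',z')+G_{i+1}(r,r',\sigma+z-z')\bigr\}.\tag{2}$$

Only arguments with $|\sigma|\le T_i$ arise. There may be exponentially many of them, but few behave differently. Replacing $S'$ by its complement among the eligible periods shows that

$$w_S(j,q)-w'_{S'}(j',q')=a+a_0,$$

where $a\in A_i$ and $a_0$ depends only on $(i,j,j')$. As $\sigma$ moves through $[-T_i,T_i]$, the feasible pairs $(S,S')$ change only when $\sigma+a+a_0$ is an end of $I$ for some $a\in A_i$. There are $O(n\lambda)$ such values of $\sigma$, and we can list them as in Section 3.2.

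Thus $G_i(j,j',\cdot)$ is a step function with $O(n\lambda)$ steps, whose positions do not depend on the costs. We evaluate (2) at one integer of each step that contains one. This gives $O(mn^3\lambda)$ states, each with $O(n^4\lambda^2)$ transitions.

### 3.4 Time complexity

**Theorem 3.2** *CLS can be solved with $O(n^{11}\lambda^3\log(n\lambda))$ arithmetic operations on numbers of polynomial length, and $\operatorname{xc}(CL(C,d))=O(n^{11}\lambda^3)$.*

**Proof.** We allow costs of either sign. Eliminate the stock variables from the objective, and let $\bar c_t$ be the resulting unit costs.

By Lemma 2.1, a vertex splits into intervals $[j,l]$ with $s_{j-1}=s_l=0$, possibly followed by a last interval $[j,n]$ with $s_{j-1}=0$. In an interval of the first kind, $x_t\in\{0,C_t\}$ except perhaps in one designated period $u$. In the last interval there is no exception.

Fix $j,l,u$ and $y_u$, and substitute $x_u=D_l-D_{j-1}-\sum_{t\in[j,l]\setminus\{u\}}x_t$. Apart from a term that is linear in the cost vector, each period $t\ne u$ costs $\min\{0,f_t\}$ when idle and $f_t+(\bar c_t-\bar c_u)C_t$ when full. Form two chains.

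- The first is $j,\dots,u-1$. Its demands are $d_t$, and selected means full.
- The second is $l,l-1,\dots,u+1$. Its demands are $C_t-d_t$, and selected means idle.

Since $s_{t-1}=s_t+(C_t-x_t)-(C_t-d_t)$, both chains track the actual stocks. They end at $s_{u-1}$ and $s_u$. The condition $0\le x_u\le C_uy_u$ becomes

$$s_{u-1}-s_u\in I=[d_u-C_uy_u,\ d_u].$$

So Section 3.3 gives the least cost of the interval. For a last interval we use the first chain $j,\dots,n$ with full costs $f_t+\bar c_tC_t$, an empty second chain, and $I=[0,T_{m+1}]$.

There are $O(n^3)$ subproblems with $O(n^8\lambda^3)$ transitions each. States are looked up by binary search. A shortest path computation joins the intervals. Costs enter only through sums and minima, and the finite states do not depend on them, so Lemma 2.2 gives the formulation. $\square$

## 4 Lower bounds

### 4.1 Constructing an instance from a given set of numbers

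Let $H$ be a finite set of positive integers, and put $\beta=\max H$. A *word* is a sequence of letters from $H\cup(-H)$. A *cluster of order $n$* for $H$ is a set $A$ of integers with two properties:

- its diameter is at most $(\min H)/2$;
- each difference of two of its elements is congruent modulo $\beta$ to the sum of a word of length at most $2n$.

We show that every large cluster can simulate constraint satisfaction. For $k\ge r\ge2$ and $q\ge2$, an *item* is a pair $(R,\alpha)$, where $R$ is an $r$-subset of $\{1,\dots,k\}$ and $\alpha\in\{0,\dots,q-1\}^R$. The items with the same $R$ form a *group*. A vector $v\in\{0,\dots,q-1\}^k$ selects the item $(R,v|_R)$ from each group. Let $Q(k,q,r)$ be the convex hull of the incidence vectors of these $q^k$ selections.

**Theorem 4.1** *Put $L=10k^rq$, and suppose that $H$ has a cluster $A$ of order $n$ with $|A|\ge n^2L^{k+r+1}$. Then there are a discrete lot-sizing set $Y$, with capacities in $H$ and $n'\le nL^{r+1}$ periods, and an affine function $\varphi$ with the following properties.*

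*(i) The coefficients of $\varphi$ are integers of length polynomial in $n'$ and $\log\beta$, and $\varphi\ge0$ on $Y$.*

*(ii) The face $\varphi=0$ of $\operatorname{conv}Y$ is affinely isomorphic to $Q(k,q,r)$, with each item represented by some $y_t$ or $1-y_t$.*

The encoding of variables by digits follows the idea of Abboud et al. (2022). The difficulty here is that a digit is a long signed sum of prescribed capacities, whose periods must act together. We arrange them so that every letter opposes the sign of the running sum. One of the two ways of breaking the pattern then causes a shortage, and the other can be charged by a linear cost.

**Proof.** Let $\|x\|$ be the distance from $x$ to $\beta\mathbb Z$. There are $K=\binom kr$ groups and $M=Kq^r$ items.

*Step 1: digits.* Put $J=10nk$. Let $\eta$ be the largest number such that $A$ has $J$ points at pairwise distance at least $\eta$, and put $\rho=\eta/(12n)$. Every element of $H$ is at least $2\eta\ge24\rho$.

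Cover $A$ greedily from the left by closed intervals of length $\eta$. Their left ends are points of $A$ more than $\eta$ apart, so there are fewer than $J$ intervals. Split each into $24nM$ equal parts. Since $240kM<L^{r+1}$, one part contains a set $A^0\subseteq A$ with more than $L^k$ elements.

Given $A^i$, let $g_i$ be its diameter. Split its range into $L$ equal parts, and let $A^{i+1}$ be its subset in a most populated part. Then $|A^i|>L^{k-i}$, so $g_0,\dots,g_k$ are positive differences of elements of $A$. They satisfy

$$g_0\le\frac{\rho}{2M},\qquad g_{i+1}\le \frac{g_i}{L}.\tag{3}$$

*Step 2: item values.* Each index $i$ lies in $\kappa=\binom{k-1}{r-1}$ of the sets $R$. Fix one of them, $R(i)$. Put $\mu_{R,i}=1-\kappa$ if $R=R(i)$, and $\mu_{R,i}=1$ for the other $R\ni i$. The *value* of an item is

$$g(R,\alpha)=g_0+\sum_{i\in R}\mu_{R,i}\alpha_ig_i .$$

For any collection of items from distinct groups, (3) gives

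$$\sum_{(R,\alpha)}\ \sum_{i\in R}|\mu_{R,i}|\alpha_ig_i\le2\kappa q\sum_{i=1}^kg_i<g_0/2.\tag{4}$$

In particular, every value lies in $(g_0/2,\,3g_0/2)$, and the sum of all $M$ values is less than $\rho$.

*Step 3: words that stay away from zero.* For each $g_i$, fix a word of length at most $2n$ whose sum is congruent to $g_i$. Its negative represents $-g_i$. Let $W$ be the set of all prefix sums of these words, including $0$. Then $|W|\le4n(k+1)+1<J$.

Take the $J$ separated points of Step 1, subtract the first from each, and represent the differences by words of length at most $2n$. The diameter of $A$ is at most $\beta/2$, so the sums of these words are at least $\eta$ apart in $\|\cdot\|$.

From each of these words, repeatedly delete any nonempty prefix whose sum $x$ has $\|x\|<2\rho$. This moves the sum of the word by at most $4nρ$ in $\|\cdot\|$. The new sums are still at least $\eta-8n\rho\ge4\rho$ apart. Hence, for each $w\in W$, at most one new sum $c$ has $\|c+w\|<2\rho$. As $|W|<J$, one of the shortened words, say $\omega$ with sum $c$, satisfies

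$$\|c+w\|\ge2\rho\quad\text{for all }w\in W.$$

The word $\omega$ is nonempty because $0\in W$. Each of its nonempty prefix sums $x$ has $\|x\|\ge2\rho$.

For an item of value $g$, concatenate the following:

1. the word $\omega$;
2. the word for $g_0$ and, for each $i\in R$, $|\mu_{R,i}|\alpha_i$ copies of the word for $\operatorname{sign}(\mu_{R,i})g_i$;
3. the word $\omega$, reversed and negated.

The sum is congruent to $g$. A prefix sum ending in the second part is congruent to $c+w+e$, where $w\in W$ and $|e|\le 3g_0/2\le\rho$ by (4). A proper prefix sum ending in the third part is congruent to $g$ plus a nonempty prefix sum of $\omega$. So every proper nonempty prefix sum $x$ has $\|x\|\ge\rho$.

*Step 4: opposing signs.* Rewrite this word from left to right, keeping the running sum $\delta$ in $(-\beta,\beta)$. This holds after the first letter, which is not $\pm\beta$. If the next letter has the same sign as $\delta$, first insert the letter $-\operatorname{sign}(\delta)\beta$, which reverses the sign of $\delta$. Appending the next letter then keeps $\delta$ in $(-\beta,\beta)$. The final sum is $g$ or $g-\beta$. In the second case, append $\beta$.

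The new word is at most twice as long and has sum exactly $g$. Its letters $a_t$ and prefix sums $\delta_t$ satisfy, at every position after the first,

$$|\delta_{t-1}|\ge\rho,\qquad|a_t|\ge\rho,\qquad\delta_{t-1}a_t<0.\tag{5}$$

Its length is at most $4n(3+r\kappa q)\le nL$.

*Step 5: the instance.* Concatenate the words of all items, group by group. This gives $n'\le MnL\le nL^{r+1}$ letters $a_1,\dots,a_{n'}$. We keep the notation $\delta_t$ for the prefix sum within the word that contains position $t$.

Let $C_t=|a_t|$. Put $z_t=y_t$ if $a_t>0$, and $z_t=1-y_t$ otherwise. Then $E_t=\sum_{u\le t}a_uz_u$ differs from $\sum_{u\le t}C_uy_u$ by a constant. Let $Y$ be the set of binary vectors with

$$\begin{aligned}
E_t&\ge\min\{0,\delta_t\}&&\text{for all }t,&&(6)\\
E_t&\ge(j-\tfrac12)g_0&&\text{if }t\text{ ends the }j\text{th group},&&(7)\\
E_{n'}&\ge Kg_0.&&&&(8)
\end{aligned}$$

Each constraint is a lower bound on cumulative production. Let $D_t$ be the maximum of zero and all these bounds for periods up to $t$, rounded up. Cumulative production is integral and nondecreasing, so $Y=Y(C,d)$ with $d_t=D_t-D_{t-1}\ge0$.

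*Step 6: the face.* We list affine functions with integer coefficients. Each is nonnegative on those points of $Y$ at which all earlier ones vanish.

First take $\operatorname{sign}(a_t)(z_t-z_{t-1})$ for all positions $t$ that do not start a word, in increasing order. Suppose the earlier functions vanish. Then $E_{t-1}=e+z_{t-1}\delta_{t-1}$, where $e\in[0,\rho)$ is a sum of item values. If the current function were negative, (5) would give

$$E_t=e+\min\{\delta_{t-1},a_t\}\le e+\min\{0,\delta_t\}-\rho,$$

contrary to (6). When all these functions vanish, $z$ is constant on each word. Write $z(R,\alpha)$ for the first variable in the word of $(R,\alpha)$.

Next take $\sum_\alpha z(R,\alpha)-1$ for the groups in order. If each earlier group has exactly one chosen item and the current group has none, then (4) contradicts (7). So each function is nonnegative in turn. When all vanish, exactly one item $(R,\alpha^R)$ is chosen in every group.

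Then take $E_{n'}-Kg_0$, which is nonnegative by (8). Put $v_i=\alpha_i^{R(i)}$. The function equals $\sum_{i=1}^ke_ig_i$, where

$$e_i=\sum_{R\ni i}(\alpha_i^R-v_i),\qquad |e_i|\le L-1.$$

By (3), $g_i>(L-1)\sum_{i'>i}g_{i'}$. So the function vanishes only when all $e_i$ are zero.

Finally take $\sum_{(R,\alpha)}z(R,\alpha)\sum_{i\in R}\mu_{R,i}\alpha_i^2$. On the remaining points it equals

$$\sum_i\sum_{R\ni i}\bigl((\alpha_i^R)^2-v_i^2\bigr)=\sum_i\sum_{R\ni i}(\alpha_i^R-v_i)^2,$$

because $e_i=0$. It vanishes exactly when $\alpha^R=v|_R$ for every $R$.

Conversely, take the selection of any vector $v$, with $z$ constant on words. It satisfies (6) since item values are positive. It satisfies (7) by (4), and (8) with equality. All listed functions vanish on it.

Call the functions $\varphi_1,\dots,\varphi_S$. Then $S\le 2n'+2$. Since $L\le|A|\le\beta$, each is bounded in absolute value by $\Omega=2n'\beta^2$ on the cube. The function

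$$\varphi=\sum_{s=1}^S(\Omega+1)^{S-s}\varphi_s$$

is zero at the $q^k$ points just described and at least one on the rest of $Y$. $\square$

### 4.2 Extension complexity and satisfiability

We need a nearly sharp bound for $Q(k,q,2)$. The matrix below is a version of that of Fiorini et al. (2015). The use of sunflowers is suggested by Lovett et al. (2022). We rely on two published facts.

- Consider a matrix that lists the values of nonnegative affine functions at the vertices of a polytope $P$ of positive dimension. Its support is a union of at most $\operatorname{xc}(P)$ rectangles (Yannakakis, 1991).
- Any family of more than $k!(p-1)^k$ sets of size $k$ contains $p$ sets whose pairwise intersections are all equal (Erdős and Rado, 1960).

**Lemma 4.2** $\operatorname{xc}(Q(k,q,2))\ge\bigl(q/(6k^3\ln q)\bigr)^k$.

**Proof.** For a tuple $W=(W_1,\dots,W_k)$ of subsets of $\{0,\dots,q-1\}$, let $\nu(v,W)$ count the indices with $v_i\notin W_i$. The function $(\nu(v,W)-1)^2$ is nonnegative, and it is affine in the vertex that corresponds to $v$. So the pairs with $\nu\ne1$ form a union of at most $\operatorname{xc}(Q(k,q,2))\le q^k$ rectangles.

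Choose $W$ at random, putting each element in each $W_i$ independently with probability $1-1/k$. For every $v$ we have $\Pr[\nu(v,W)=0]\ge1/4$. We can therefore assign $v$ to a rectangle $\mathcal V\times\mathcal W$ with $v\in\mathcal V$ and

$$\Pr[W\in\mathcal W,\ \nu(v,W)=0]\ge q^{-k}/4.\tag{9}$$

Put $p=\lfloor6k^2\ln q\rfloor+1$. Suppose that more than $k!(p-1)^k$ vectors are assigned to one rectangle. Apply the sunflower lemma to the sets $\{(i,v_i):1\le i\le k\}$. It gives assigned vectors $v^1,\dots,v^p$ that agree on a proper subset $I$ of the coordinates and are pairwise different in every other coordinate.

For each $j$, consider the event that exactly one $i\notin I$ has $v_i^j\notin W_i$. These $p$ events are independent, and each has probability at least $1/(3k)$. The probability that none occurs is at most

$$e^{-p/(3k)}<q^{-2k}\le q^{-k}/4.$$

By (9), there is $W\in\mathcal W$ with $\nu(v^1,W)=0$ for which the event of some $j$ occurs. Then $\nu(v^j,W)=1$, which is impossible in the rectangle. Each rectangle thus receives at most $(6k^3\ln q)^k$ vectors. $\square$

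**Corollary 4.3** *For every $\varepsilon\in(0,1)$ and $r\ge2$ there are constants $c\ge1$ and $Z_0$ with the following property. Suppose that $H$ has a cluster of order $n$ with at least $n^2Z$ elements, where $Z\ge Z_0$. Then there is a discrete lot-sizing set $Y$, with capacities in $H$ and $n'\le n(\log Z)^c$ periods, such that:*

*(i) $\operatorname{xc}(\operatorname{conv}Y)\ge Z^{1-\varepsilon}$;*

*(ii) $r$-SAT with at most $(1-\varepsilon)\log Z$ variables reduces to linear optimization over $Y$. Given $Y$, $\varphi$ and the positions of the items, the reduction takes time polynomial in $n'$ and $\log\beta$.*

**Proof.** Put $\theta=\varepsilon/4$. Let $q$ be the least power of two that is at least $(\log Z)^{(r+4)/\theta}$, and let $k=\lfloor(1-2\theta)\log Z/\log q\rfloor$. For large $Z$ we have $k\ge r$, and both $10k^r$ and $6k^3\ln q$ are at most $q^\theta$. Hence

$$L^{k+r+1}\le Z^{(1+\theta)(1-2\theta)}q^{2(r+1)}\le Z,\qquad q^k\ge Z^{1-3\theta}.$$

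Theorem 4.1 applies, and $L^{r+1}$ is at most a fixed power of $\log Z$. The polytope $Q(k,q,r)$ projects onto $Q(k,q,2)$. So Lemma 4.2 gives $\operatorname{xc}(\operatorname{conv}Y)\ge q^{(1-\theta)k}\ge Z^{1-\varepsilon}$.

For (ii), read the $k\log q$ bits of $v$ as Boolean variables. Assign each clause to a set $R$ that contains all coordinates it involves. Give item $(R,\alpha)$ a cost equal to the number of clauses assigned to $R$ that $\alpha$ violates. The total item cost $\psi$ is affine in $y$ and nonnegative on $Y$. The formula is satisfiable if and only if $\min_Y(\varphi+\psi)=0$. $\square$

### 4.3 Capacities and breakpoints

It remains to find clusters and to realize $Y$ in the two models. The set $Y$ is closed under increasing $y$. In minimizing $\sum_tf_ty_t$ over $Y$, a negative $f_t$ can therefore be replaced by zero, which changes the optimum by a known constant. We assume $f\ge0$.

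*Case a. Capacities.* Let $i$ and $x$ attain the maximum in the definition of $\lambda_n(B)$, and put $H=\{b^i,\dots,b^m\}$. One half of $[x,x+b^i)$ contains at least $\lambda_n(B)/2$ points of $nB_i$. They form a cluster of order $n$.

Minimizing over $Y$ is CLS with setup costs only. Moreover, $\operatorname{conv}Y$ is isomorphic to the face of $CL(C,d)$ on which $x_t=C_ty_t$ for all $t$. So Corollary 4.3 applies to CLS with any

$$Z_0\le Z\le\lambda_n(B)/(2n^2).\tag{10}$$

*Case b. Breakpoints.* Put $\beta=b^m$ and $H=\{\max(b,\beta-b):b\in B\}$. Then $\max H=\beta$ and $\min H\ge\beta/2$. Every $b\in B$ is congruent to a letter modulo $\beta$. Since $nB\subseteq[0,n\beta]$, some interval of length $\beta/4$ contains at least $\gamma_n(B)/(4n)$ points of $nB$. They form a cluster of order $n$.

Write each $C_t\in H$ as $u_t-\ell_t$ with $\ell_t,u_t\in B$, and add $\ell_t$ to the demand of period $t$. Take zero holding costs and

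$$p_t(x)=\begin{cases}0&x\le\ell_t,\\ f_t&\ell_t<x\le u_t,\\ 1+\sum_{t'}f_{t'}&x>u_t.\end{cases}$$

This nondecreasing step function is concave on each piece. A point $y\in Y$ gives the plan $x_t=\ell_t+C_ty_t$ of equal cost. Conversely, an optimal plan has $x_t\le u_t$ for all $t$. Setting $y_t=1$ exactly when $x_t>\ell_t$ gives a point of $Y$ of equal cost. The two optimal values are therefore the same.

In the multiple choice polytope, set $x_t^j=b^jy_t^j$ for all $j$, and set $y_t^j=0$ unless $b^j\in\{\ell_t,u_t\}$. If $\ell_t>0$, also set $\sum_jy_t^j=1$. These equations define a face isomorphic to $\operatorname{conv}Y$. So Corollary 4.3 applies to LS-PC and to $MC$ with any

$$Z_0\le Z\le\gamma_n(B)/(4n^3).\tag{11}$$

The two cases explain why the classifications differ. A small breakpoint $b$ yields a large production step $\beta-b$, whereas a small capacity yields only a small step.

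## 5 Classification

### 5.1 The tractable classes

Let $\mathcal B$ be any class of sets $B$. An instance *over* $\mathcal B$ includes a set $B\in\mathcal B$ that contains its breakpoints or capacities. A quantity is *polynomially bounded* if it is at most $(n\langle B\rangle)^c$ for all $B\in\mathcal B$, all $n$ and all other data, with one constant $c$.

**Theorem 5.1** *For every class $\mathcal B$, the following are equivalent.*

*(a) The growth $\gamma_n(B)$ is polynomially bounded.*

*(b) There are constants $r$ and $c$ such that each $B\in\mathcal B$ has rational base quantities $u_1,\dots,u_r$ with*

$$B\subseteq\Bigl\{\sum_{i=1}^rz_iu_i:\ z_i\in\mathbb Z,\ |z_i|\le\langle B\rangle^c\Bigr\}.$$

*(c) The extension complexity of $MC(B,d)$ is polynomially bounded.*

*If these conditions hold, LS-PC over $\mathcal B$ is polynomially solvable. If they fail and ETH\* holds, it is not, even with zero holding costs and nondecreasing step functions as production costs.*

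**Proof.** Theorem 3.1 shows that (a) gives (c) and a polynomial algorithm.

Suppose that (a) fails. Then there is a sequence of pairs $(B,n)$ with $\log\gamma_n(B)/\log(n\langle B\rangle)\to\infty$. Apply Corollary 4.3 with $\varepsilon=1/2$, $r=3$ and the largest $Z$ in (11). Along the sequence, $Z\to\infty$ and $n'\langle B\rangle=Z^{o(1)}$. The extension complexity is at least $Z^{1/2}$, so (c) fails.

The set $B$ and the instance have encoding length $Z^{o(1)}$. With $B$, $Y$, $\varphi$ and the item positions as advice, a polynomial algorithm would decide 3-SAT on $N=\lfloor\frac12\log Z\rfloor$ variables in time $2^{o(N)}$. This happens for infinitely many $N$, contrary to ETH\*.

Condition (b) gives $\gamma_n(B)\le(2n\langle B\rangle^c+1)^r$, and hence (a). The converse is an inverse sumset statement of the kind studied by Tao and Vu (2008). We give a direct proof.

Put $s=\langle B\rangle$, and let $c$ be a positive integer for which (a) holds. Then $\gamma_{M^2}(B)\le M^{4c}$ for all integers $M\ge s$. Call a subset of $B\setminus\{0\}$ *$M$-free* if it satisfies no nontrivial integer relation with coefficients of absolute value at most $M$. Let $r(M)$ be the largest size of such a subset. Its combinations with coefficients in $\{0,\dots,M\}$ are distinct and lie in $M^2B$. So $1\le r(M)\le4c$ for $M\ge s$.

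Put $E=4c+5$. Since $r(\cdot)$ is nonincreasing, some $M=s^{E^j}$ with $0\le j<4c$ has $r(M)=r(M^E)$. Call this value $r$, and let the vector $u$ list an $M^E$-free subset of size $r$. No subset of size $r+1$ is $M$-free. Hence every $b\in B$ equals $\xi_b^\top u$ for some $\xi_b\in\mathbb Q^r$ whose entries have absolute value at most $M$ and a common denominator at most $M$.

Let $\mathcal G$ be the subgroup of $\mathbb Q^r/\mathbb Z^r$ generated by the $\xi_b$. We claim that $|\mathcal G|\le M^{4c}$. Otherwise, adding generators one at a time gives a subgroup $\mathcal G'$ with $M^{4c}<|\mathcal G'|\le M^{4c+1}$. Represent each of its elements as $\xi=\sum_b\tau_b\xi_b$ with integers $0\le\tau_b<M$. Then $\xi^\top u\in M^2B$ and $\|\xi\|_\infty\le M^3$.

For two different representatives, $|\mathcal G'|(\xi-\xi')$ is a nonzero integer vector with entries at most $M^E$ in absolute value. Since $u$ is $M^E$-free, the numbers $\xi^\top u$ are all distinct. This contradicts $\gamma_{M^2}(B)\le M^{4c}$ and proves the claim.

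The numbers $u_i/|\mathcal G|$ are now base quantities, with coefficients at most $M^{4c+1}$ in absolute value. This is bounded by a fixed power of $s$, which proves (b). $\square$

**Theorem 5.2** *For every class $\mathcal B$, the extension complexity of $CL(C,d)$ is polynomially bounded if and only if the local growth $\lambda_n(B)$ is. In that case CLS over $\mathcal B$ is polynomially solvable. Otherwise, if ETH\* holds, it is not, even with setup costs only.*

**Proof.** Sufficiency is Theorem 3.2. For necessity, take pairs with $\log\lambda_n(B)/\log(n\langle B\rangle)\to\infty$ and the largest $Z$ in (10). Again $Z\to\infty$ and $n'\langle B\rangle=Z^{o(1)}$. Both lower bounds follow from Corollary 4.3 as in the preceding proof. $\square$

### 5.2 Optimality of the dynamic program

For LS-PC, the lower bound also gives the right power of $\gamma_n$. Our construction lengthens the horizon, so we first show that a slightly shorter horizon has nearly as many sums. The proof uses least representations, as in Nathanson and Ruzsa (2002).

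**Lemma 5.3** *Fix $0<\theta<1/4$. For all large $n$ and every $B$ with $\log\gamma_n(B)\le n^\theta$, the horizon $n_0=\lfloor n^{1-\theta}\rfloor$ satisfies $\gamma_{n_0}(B)\ge\gamma_n(B)^{1-3\theta}$.*

**Proof.** Write $\gamma=\gamma_n(B)$. Represent each element of $nB$ as $\sum_i\tau_ib^i$ with $\tau\in\mathbb Z_+^m$. Choose $\tau$ with least $\sum_i\tau_i$, and lexicographically least subject to this. This order is preserved by addition, so the set $\mathcal T$ of chosen vectors is closed downward. Thus $\prod_i(\tau_i+1)\le\gamma$ for $\tau\in\mathcal T$.

It follows that $\tau$ has at most $n^\theta$ nonzero entries. At most $2\log\gamma/\log n$ of them exceed $a=\lceil\sqrt n\rceil$. Put $s=\lceil2n^\theta\rceil$, and replace every entry $\tau_i>a$ by $a+\lceil(\tau_i-a)/s\rceil$.

The image lies in $\mathcal T$, and its entries sum to at most $(a+1)n^\theta+n/s\le n_0$. Distinct images therefore give distinct elements of $n_0B$. Each image has at most $s^{2\log\gamma/\log n}\le\gamma^{3\theta}$ preimages. $\square$

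**Theorem 5.4** *Let $0<\varepsilon<1$.*

*(a) There are $\delta>0$ and $n_1$ such that, for every $B$ and every $n\ge n_1$ with $\log\gamma_n(B)\le n^\delta$, some demand vector on $n$ periods has*

$$\operatorname{xc}(MC(B,d))\ge\gamma_n(B)^{1-\varepsilon}/n^3.$$

*(b) Assume SETH\*. If $\mathcal B$ violates the conditions of Theorem 5.1, then no algorithm solves LS-PC over $\mathcal B$ in time $\gamma_n(B)^{1-\varepsilon}$ times a polynomial in the input size.*

**Proof.** Put $\theta=\varepsilon/16$ and fix $r\ge2$. Take $c$ and $Z_0$ from Corollary 4.3 for $\theta$ and $r$, and put $\delta=\theta/c$. Let $n$ be large, with $\gamma=\gamma_n(B)\le2^{n^\delta}$. Put

$$Z=\gamma^{1-3\theta}/(4n_0^3).$$

If $Z\ge Z_0$, then Lemma 5.3 and (11) let us apply the corollary at order $n_0$. The instance has at most $n_0(\log Z)^c\le n$ periods.

(a) Take $r=2$. If $Z<Z_0$, the claimed bound is at most one for large $n$, and it holds for zero demands. Otherwise, append periods with zero demand to reach horizon $n$. Since $4n_0^3\le n^3$ for large $n$, the extension complexity is at least $Z^{1-\theta}\ge\gamma^{1-4\theta}/n^3$.

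(b) Take pairs with $\log\gamma_n(B)/\log(n\langle B\rangle)\to\infty$. Replace $n$ by $(n\langle B\rangle)^{c'}$ for a large integer constant $c'$. The ratio still tends to infinity, because $\gamma_n$ is nondecreasing in $n$. Now $n$ is large, and $\gamma\le nb^m+1\le2^{n^\delta}$.

Along this sequence $n\langle B\rangle=\gamma^{o(1)}$. The instance encodes $r$-SAT with

$$N=\lfloor(1-\theta)\log Z\rfloor\ge(1-4\theta-o(1))\log\gamma$$

variables, using $2^{o(N)}$ bits of advice. The supposed algorithm would take time $\gamma^{1-\varepsilon+o(1)}\le2^{(1-\varepsilon/2)N}$. This holds for every $r$, contrary to SETH\*. $\square$

### 5.3 Special cases

For explicit classes the construction can be efficient, and it then gives ordinary NP-hardness. Suppose the cluster consists of consecutive integers, and words for its differences can be found in polynomial time. Then the $J$ separated points can be taken equally spaced, and all sets $A^i$ consist of consecutive integers. Every step of Theorem 4.1 then takes polynomial time.

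**Corollary 5.5** *Fix coprime integers $a>a'\ge1$. Let $\mathcal B$ consist of the geometric progressions*

$$B=\{0\}\cup\{a^i(a')^{m-1-i}:0\le i<m\},\qquad m\ge 1.$$

*Then LS-PC over $\mathcal B$ is NP-hard. CLS over $\mathcal B$ is polynomially solvable if $a'=1$, and NP-hard otherwise.*

**Proof.** If $a'=1$, all elements of $nB_i$ are multiples of $b^i$. So $\lambda_n(B)=1$, and Theorem 3.2 applies.

In all cases $\beta=a^{m-1}$. Every integer is congruent modulo $\beta$ to $\sum_{i<m-1}z_ia^i(a')^{m-1-i}$ with $0\le z_i<a$. The digits are found successively modulo $a,a^2,\dots$, since $a'$ is invertible modulo $a$.

Hence $\{0,\dots,\lfloor\beta/4\rfloor\}$ is a cluster of order $am$ for the set $H$ of Case b. If $a'\ge2$, then $\{0,\dots,2^{m-2}\}$ is also a cluster of order $am$ for $H=B\setminus\{0\}$. Corollary 4.3(ii), with $m=O(N)$, gives polynomial reductions from 3-SAT on $N$ variables. $\square$

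Divisibility is not needed for tractability. Let the capacities be Fibonacci numbers $\mathsf F_i$, and let $\phi$ be the golden ratio. We have $\mathsf F_{i+s}=\mathsf F_{s+1}\mathsf F_i+\mathsf F_s\mathsf F_{i-1}$ and $|\mathsf F_{s+1}-\phi\mathsf F_s|\le1$. So a sum of at most $n$ terms from $\mathsf F_i,\mathsf F_{i+1},\dots$ equals $z\mathsf F_i+z'\mathsf F_{i-1}$ with integers satisfying $|z-\phi z'|\le n$. In a window of length $\mathsf F_i$, there are at most $2n+2$ choices of $z'$, and then at most $2n+1$ choices of $z$. Thus $\lambda_n=O(n^2)$, and CLS is polynomial for any number of Fibonacci capacities.

Widely separated capacities need no arithmetic structure at all. If $b^{i+1}\ge(n+1)b^i$ for all $i$, distinct elements of $nB_i$ differ by at least $b^i$. Then $\lambda_n=1$, and Theorem 3.2 solves such instances in polynomial time.

Finally, consider minimizing the weighted number of tardy jobs on one machine. Order the jobs by due dates $e_t$. Let $C_t$ be the processing times, and let $y_t=1$ mean that job $t$ is tardy. The feasible vectors satisfy $\sum_{u\le t}C_u(1-y_u)\le e_t$ for all $t$, so they form a discrete lot-sizing set. Conversely, every $Y(C,d)$ arises from the due dates $e_t=\min_{t'\ge t}(\sum_{u\le t'}C_u-D_{t'})$. Theorem 5.2 therefore also classifies this problem by its sets of processing times, again under ETH\* for the running time lower bound.

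## 6 Conclusion

With time-varying costs, the tractability of lot sizing is governed by the sums of the available quantities. For piecewise concave costs, all sums count. The only tractable classes are those built from boundedly many base quantities with small coefficients, which is the common extension of the fixed-breakpoint and pseudopolynomial cases. For capacities with setup and linear costs, only sums within a window of the smallest capacity allowed in them count, and many more classes are tractable. Both boundaries are unconditional for extended formulations and hold for algorithms under ETH\*.

Two questions remain. For CLS, our bounds leave the exponent of $\lambda_n$ undetermined: the algorithm is cubic in it, while the construction yields a nearly linear lower bound on a slightly longer horizon. Also, the hard instances use costs that vary strongly between periods. A classification for stationary costs would have to involve the cost values as well as the breakpoints.

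## References

A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. *ACM Trans. Algorithms*, 18(1), 2022.

A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. *Algorithmica*, 2:195–208, 1987.

G. R. Bitran and H. H. Yanasse. Computational complexity of the capacitated lot size problem. *Management Sci.*, 28(10):1174–1186, 1982.

L. M. A. Chan, A. Muriel, Z-J. Shen, and D. Simchi-Levi. On the effectiveness of zero-inventory-ordering policies for the economic lot-sizing model with a class of piecewise linear cost structures. *Oper. Res.*, 50(6):1058–1067, 2002.

P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 35:85–90, 1960.

S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

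M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Sci.*, 18:12–20, 1971.

M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan. Deterministic production planning: Algorithms and complexity. *Management Sci.*, 26(7):669–679, 1980.

M. Hartmann and T. Olmstead. Solving sequential knapsack problems. *Oper. Res. Lett.*, 13(4):225–232, 1993.

K. Heeger and D. Hermelin. Minimizing the weighted number of tardy jobs is W[1]-hard. arXiv:2401.01740, 2024.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62(2):367–375, 2001.

Ö. Kırca. An efficient algorithm for the capacitated single item dynamic lot size problem. *Eur. J. Oper. Res.*, 45(1):15–24, 1990.

E. Koca, H. Yaman, and M. S. Aktürk. Lot sizing with piecewise concave production costs. *INFORMS J. Comput.*, 26(4):767–779, 2014.

S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang. Lifting with sunflowers. In *Innovations in Theoretical Computer Science*, 2022.

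R. K. Martin, R. L. Rardin, and B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38(1):127–138, 1990.

D. Marx. Can you beat treewidth? *Theory Comput.*, 6:85–112, 2010.

E.-M. Mehiri, N. Absi, and E. Suzanne. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559, 2026.

M. B. Nathanson and I. Z. Ruzsa. Polynomial growth of sumsets in abelian semigroups. *J. Théor. Nombres Bordeaux*, 14(2):553–560, 2002.

J. Ou. Improved exact algorithms to economic lot-sizing with piecewise linear production costs. *Eur. J. Oper. Res.*, 256(3):777–784, 2017.

K. Papadopoulos. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277, 2026.

S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Oper. Res. Lett.*, 41(4):347–350, 2013.

C. Swoveland. A deterministic multi-period production planning model with piecewise concave production and holding-backorder costs. *Management Sci.*, 21:1007–1013, 1975.

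T. Tao and V. Vu. John-type theorems for generalized arithmetic progressions and iterated sumsets. *Adv. Math.*, 219(2):428–449, 2008.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43(3):441–466, 1991.
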